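# Marginal screening in quantile varying coefficient models with Cauchy tails: a 1/log log n boundary for conditionally independent continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sure screening theorems for quantile regression allow Cauchy errors and polynomially small signals, but they measure the signal by a marginal utility. We determine what remains when it is measured by the regression coefficient. The conditional quantiles are assumed linear in the covariates at all levels, with errors no heavier than Cauchy and a conditional median that has exponential tails. Consider a bounded covariate with density bounded below, independent of the other covariates given the exposure. A coefficient of size $\beta$ forces a marginal dependence of at least $\exp(-e^{C/\beta})$, and this double exponential is attained. Under Hölder continuity in the exposure and $\log p\le n^\alpha$, $\alpha<1$, a marginal rank statistic therefore finds all such covariates with $\beta\ge C/\log\log n$. At $\beta=c/\log\log n$ there is a sparse model in which no marginal statistic does asymptotically better than chance. The other active covariates in that model depend on one another. With mutually independent covariates, only two of them active, every polynomial rate still fails.

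**Keywords:** quantile regression; varying coefficient model; sure screening; lower bound; heavy tails; faithfulness

*AMS Subject Classifications:* Primary: 62G08; Secondary: 62G10, 62C20

## 1. Introduction

Marginal screening, introduced by Fan and Lv [2], ranks a very large number of covariates by examining them one at a time. Fan, Ma and Dai [3] developed it for varying coefficient models, and He, Wang and Hong [6] for conditional quantiles. Zhang, Zhang and Lu [13] combined the two in their QNIS procedure. A main attraction of the quantile approach is that the errors need no moments, and the simulations in [6] and [13] use Cauchy errors.

The theory in these papers rests on a marginal signal assumption. Section 2.1 of [13] identifies the active covariates with those on which $Q_\tau(Y|X_j,U)$ depends. Condition (ii) there requires $E\{Q_\tau(Y|X_j,U)-Q_\tau(Y|U)\}^2$ to exceed a negative power of $n$. We ask how far this can be replaced by an assumption on the coefficient itself. Correlation between covariates can cancel a marginal effect [2, 5], so we study a covariate that is independent of the others given the exposure.

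Sharp analyses of marginal screening, such as [5] and [12], concern linear mean regression. Closer to our question is the identification theory of random coefficient models, which contain linear quantile models. Hermann and Holzmann [8] identify finite second moments of the slopes from three covariate values. Gaillac and Gautier [4] identify their law under moment determinacy conditions. Both exclude slopes with Cauchy tails. For such slopes, an identity of Pitman and Williams [11], revisited by Pillai and Meng [10], can make the response exactly independent of an active covariate.

We show that in a quantile model the non-crossing of the quantile functions prevents exact independence, but only by a doubly exponentially small margin. The boundary for marginal screening is consequently of order $1/\log\log n$.

Section 2 describes the model and the screening rules. Section 3 states the upper and lower bounds, and Section 4 gives two examples in closed form. The remaining proofs are in Section 5.

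## 2. Marginal screening over all quantile levels

### 2.1 The model

We observe $n$ independent copies of $(Y,X,U)$, with $X\in\mathbb R^p$ and $U\in[0,1]$, where

$$Y=q(V,X,U),\qquad q(\tau,X,U)=\beta_0(\tau,U)+\sum_{j=1}^p\beta_j(\tau,U)X_j. \tag{1}$$

Here $V$ is uniform on $(0,1)$ and independent of $(X,U)$, and $q(\cdot,X,U)$ is almost surely nondecreasing. Thus $q(\tau,X,U)$ is a conditional $\tau$th quantile. The model in [13] is written for the mean and fitted at several quantile levels. In (1), the linear structure holds at every level.

Covariate $j$ is *inactive* if $\beta_j(V,U)=0$ almost surely, and *active* otherwise. For a fixed $\tau_0\in(0,1/2)$, its signal is

$$\|\beta_j\|=\Big\{\int_{\tau_0}^{1-\tau_0}E\beta_j(\tau,U)^2\,d\tau\Big\}^{1/2}.$$

### 2.2 Marginal rules and a marginal utility

A *marginal rule* applies one measurable real function to each data set $(Y_i,U_i,X_{ij})_{i\le n}$. It retains the set $\widehat{\mathcal M}$ of indices whose values reach a threshold, which may depend on all the data. This includes non-iterated QNIS with a fixed or a permutation threshold, and any aggregate of its utilities over quantile levels.

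For a bivariate distribution function $F$, let

$$\mathcal D(F)=\sup_{x,y}|F(x,y)-F(x,\infty)F(\infty,y)|$$

be the dependence measure of Blum, Kiefer and Rosenblatt [1]. Let $F_{j,u}$ be the distribution function of $(X_j,Y)$ given $U=u$, and put $\omega_j=E\,\mathcal D(F_{j,U})$.

Divide $[0,1]$ into $d_n=\lceil\exp\{(\log n)^{3/4}\}\rceil$ equal intervals. Let $n_k$ be the number of exposures in the $k$th interval, and $\widehat F_{jk}$ the empirical distribution function of the corresponding pairs $(X_{ij},Y_i)$. Define

$$\widehat\omega_j=\sum_k\frac{n_k}{n}\mathcal D(\widehat F_{jk}),\qquad \widehat{\mathcal M}=\{j:\widehat\omega_j\ge\gamma_n\},\qquad \gamma_n=e^{-\sqrt{\log n}}. \tag{2}$$

## 3. Theoretical properties

### 3.1 Sure screening property

The conditions involve constants $K\ge2$ and $l\in(0,1]$.

**(C1)** Almost surely, $|q(\tau,X,U)-q(1/2,X,U)|\le K/\min(\tau,1-\tau)$ for all $\tau$. Also, $P(|q(1/2,X,U)|>y\mid U)\le Ke^{-y/K}$ for $y>0$.

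**(C2)** Given $U$, the covariate $X_j$ is independent of the vector of the other covariates, takes values in $[-1,1]$, and has a density at least $1/K$ there.

**(C3)** $\|F_{j,u}-F_{j,u'}\|_\infty\le K|u-u'|^l$ for all $u,u'$.

Condition (C1) permits Cauchy errors. Its second part corresponds to the tail condition (vii) of [13] on the regression function. We call $X_j$ *regular* if it satisfies (C2) and (C3).

**Proposition 1.** *In model (1), suppose that (C1) holds, $X_j$ satisfies (C2), and $\|\beta_j\|>0$. Then*

$$\omega_j\ge\exp\{-\exp(C/\|\beta_j\|)\},$$

*where $C$ depends only on $K$ and $\tau_0$.*

**Theorem 1.** *In model (1), suppose that (C1) holds and $\log p\le n^\alpha$ for some $\alpha<1$. There is $C=C(K,\tau_0)$ such that, for $n\ge n_0(K,l,\alpha)$ and with probability at least $1-C/n$, rule (2)*

1. *retains every regular covariate with $\|\beta_j\|\ge C/\log\log n$;*
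2. *discards every regular inactive covariate.*

**Remark 1.** No sparsity is assumed. Since $\tau_0$ is arbitrary, Proposition 1 also shows that under (C1) and (C2), $X_j$ is active if and only if $Y$ depends on $X_j$ given $U$. Under these conditions the identification of active sets in [13] is therefore correct, provided all quantile levels are used.

### 3.2 False selection rates

Below this signal level, a marginal rule can be sure of an active covariate only by keeping a positive fraction of all the covariates.

**Theorem 2.** *There are absolute constants $K_0,c_0>0$ with the following property. For every $\eta>0$, all $n\ge n_0(\eta)$ and all $p\ge2n^\eta$, there is a model (1) in which:*

1. *at most $n^\eta$ covariates are active;*
2. *(C1) holds, and $X_1$ and all inactive covariates are regular, with $K=K_0$ and any $l$;*
3. *$|\beta_1(\tau,u)|\ge c_0/\log\log n$ for all $\tau,u$, while $\omega_1\le1/n$;*
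4. *every marginal rule satisfies, for every $d\ge1$,*

$$P(1\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d)\le\frac{2d}{p}+\frac1n. \tag{3}$$

**Remark 2.** Part 3 gives $\omega_1\le\exp\{-\exp(c/\|\beta_1\|)\}$, and $\|\beta_1\|\to0$ in the construction. Hence Proposition 1 and Theorem 1 are both sharp, apart from the value of $C$, when $K\ge K_0$.

**Remark 3.** In the construction, the active covariates other than $X_1$ depend on one another, and the coefficients are step functions of $\tau$. For a bounded number of mutually independent active covariates we do not determine the exact boundary, although Example 1 rules out every polynomial rate. The lower bounds concern marginal rules, and do not cover iterative or conditional screening.

## 4. Examples

The following lemma is a two-term case of the Pitman–Williams identity [11]; see also [10, Lemma 3.1].

**Lemma 1.** *Let $\zeta$ be standard Cauchy, and let $R$ be independent of $\zeta$ and symmetric, with $|R|<1$. Then $\zeta+R\sqrt{1+\zeta^2}$ is standard Cauchy.*

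*Proof.* Write $\zeta=\tan a$, with $a$ uniform on $(-\pi/2,\pi/2)$. For $|r|<1$, the function $\tan a+r/\cos a$ is increasing and equals $\tan b$ at $a=b-\arcsin(r\cos b)$. The last term is odd in $r$, so it cancels on averaging. ∎

**Example 1.** Let $U$ and all covariates be independent. Let $X_2$ have a symmetric density in $C^\infty(\mathbb R)$ supported on $[-1,1]$, and let the other covariates be uniform on $[-1,1]$. Put $t=\log\tan(\pi\tau/2)$, so that $\sinh t$ is the Cauchy quantile. For $0<\delta\le1/4$, take

$$q(\tau,X,U)=\sinh t+\Big\{\delta X_1\sin\frac{t}{4\delta}+\frac{X_2}{4}\Big\}\cosh t.$$

The derivative in $t$ is at least $\frac14\cosh t$. Condition (C1) holds, $X_1$ is regular, and $\|\beta_1\|\asymp\delta$ as $\delta\to0$.

Let $g$ be the density of $X_2/4$. Given $X_1=x$, the density of $Y$ is $\int\Psi(t,t/(4\delta),\cdot)\,dt$, where

$$\Psi(t,a,y)=\frac1{\pi\cosh^2t}\,g\Big(\frac{y-\sinh t}{\cosh t}-\delta x\sin a\Big),\qquad \int|\partial_t^m\Psi|\,dy\le\frac{C_m}{\cosh t}.$$

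Expand $\Psi$ in a Fourier series in $a$. By Lemma 1, the constant term gives exactly the Cauchy density. After $m$ integrations by parts in $t$, the $k$th term has $L^1$ norm at most $C_m(\delta/|k|)^m$.

So the law of $Y$ given $X_1=x$ is within $C_m\delta^m$ of the Cauchy law in total variation, for every $m\ge2$. With $\delta=n^{-\eta}$, for any $\eta>0$, Step 6 of Section 5.4 gives (3) for large $n$.

**Example 2.** Let $U$ be uniform on $[0,1]$, let $X_1$ be independent of $U$ and uniform on $[-1,1]$, and take

$$q(\tau,X,U)=-\cot\pi\tau+(U-\tfrac12)X_1/\sin\pi\tau.$$

Proposition 1 gives $\omega_1>0$. Yet by Lemma 1, $Y$ is exactly independent of $X_1$ when $U$ is ignored. Thus conditioning on the exposure is necessary, and Proposition 1 fails for general random coefficients.

## 5. Proofs

Positive constants $c,C$ may change from line to line.

### 5.1 Proof of Proposition 1

Here constants depend only on $K$ and $\tau_0$. Work conditionally on $U=u$ and write

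$$X=X_j,\qquad B(\tau)=\beta_j(\tau,u),\qquad A(\tau)=\beta_0(\tau,u)+\sum_{k\ne j}\beta_k(\tau,u)X_k.$$

Put $A=A(V)$ and $B=B(V)$, so that $Y=A+BX$. The function $B(\cdot)$ is non-random, and $X$, $V$ and $A(\cdot)$ are independent.

By (C2) and continuity, monotonicity of $q$ and the first part of (C1) hold almost surely for every value $x\in[-1,1]$ of $X$. Taking $x=\pm1$ and $x=0$ gives

$$A(\tau')-A(\tau)\ge|B(\tau')-B(\tau)|\quad(\tau<\tau'),\qquad |A(\tau)-A(\tfrac12)|\le\frac K{\min(\tau,1-\tau)}. \tag{4}$$

Given $A(\frac12)$, we have $|A(\frac12)+B(\frac12)X|\ge|A(\frac12)|+|B(\frac12)|/2$ with probability at least $1/(2K)$. So (C1) gives $|B(\frac12)|\le C$ and $P(|A(\frac12)|>y)\le Ce^{-y/K}$.In particular, $\theta=\theta(u)=\int_{\tau_0}^{1-\tau_0}B(\tau)^2d\tau$ is at most $C$. Hence $\theta(U)\ge\|\beta_j\|^2/2$ with probability at least $c\|\beta_j\|^2$. It therefore suffices to prove $\mathcal D(F_{j,u})\ge\exp(-e^{C/\sqrt\theta})$ when $\theta>0$.

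Let $C_1$ be a large constant, chosen last, and set

$$D=\lceil e^{C_1/\sqrt\theta}\rceil,\qquad \delta=D^{-1/4},\qquad T=e^{D^2},\qquad \varepsilon=e^{-D^5}.$$

Both $1/D$ and $\delta/\theta^2$ are as small as we please. Suppose, for a contradiction, that $\mathcal D(F_{j,u})\le\varepsilon$.

Condition on $|A(\frac12)|\le D^6$. This preserves the independence and the bounds above, and leaves $\mathcal D\le2\varepsilon$. By (4), we now have

$$|B(\tau)|\le|A(\tau)|+2D^6,\qquad A(\tau)\ge T/2\ \Rightarrow\ \tau\ge1-3K/T. \tag{5}$$

**Step 1: approximate moment identities.** Let $1\le k\le D+2$. Let $\psi$ be smooth, with $\psi'$ supported in $[-T^2,T^2]$ and $\|\psi^{(i)}\|_\infty\le T$ for $1\le i\le k+1$. We claim that

$$|E\,B^k\psi^{(k)}(A)|\le T^{-3}. \tag{6}$$

These are approximate analogues of the Helgason–Ludwig conditions for the Radon transform [7].

Put $g(x)=E\psi(A+xB)$. If $|x|\le1/2$ and $|A+xB|\le T^2$, then (5) gives $|B|\le3T^2$. So the first $k+1$ derivatives of $g$ are bounded by $e^{CD^3}$ on $[-1/2,1/2]$.

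For any interval $I$,

$$|E\{g(X)-E\psi(Y)\}1_I(X)|\le4\varepsilon\|\psi'\|_1.$$

Taking intervals of length $\sqrt\varepsilon$ and using (C2), we obtain $|g-E\psi(Y)|\le e^{CD^3}\sqrt\varepsilon$ on $[-1/2,1/2]$. Comparing $g^{(k)}(0)$ with the $k$th difference quotient of step $\varepsilon^{1/(2k+2)}$ gives

$$|g^{(k)}(0)|\le e^{CD^3}\varepsilon^{1/(2k+2)}\le T^{-3},$$

which is (6).

**Step 2: the weighted law of $S=B/A$ is nearly the same in all distant windows.** Let $\chi$ be the density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$. It satisfies the standard bounds $\|\chi^{(i)}\|_\infty\le C^{i+1}(i!)^2$. For $1\le a\le1/\delta$, define

$$\chi_a(y)=\frac1{\delta T}\chi\Big(\frac{y-aT}{\delta T}\Big),\qquad \nu_a(\cdot)=E\,B^2\chi_a(A)1\{S\in\cdot\}.$$

By (5), $\nu_a$ is supported in $[-2,2]$.

Let $\chi_0(y)=C_2^{-1}\chi(y/C_2)$, where $C_2$ is a large constant. By (4) and the tail bound on $A(\frac12)$, we have $c\theta\le EB^2\chi_0(A)\le C$. Applying (6) with $k=2$ and $\psi''=\chi_a-\chi_0$ yields

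$$c\theta\le\nu_a(\mathbb R)\le C. \tag{7}$$

For $2\le k\le D+2$, apply (6) with $\psi'(y)=R(y)\int_{-\infty}^y\chi$, where

$$R(y)=\int_y^\infty(1-y/t)^{k-2}(\chi_a-\chi_{a'})(t)\,dt.$$

Outside $[-1,1]$,

$$\psi^{(k)}(y)=(-1)^{k-1}(k-2)!\,y^{2-k}(\chi_a-\chi_{a'})(y).$$

Since $R(0)=0$, the function $R$ and all its derivatives are bounded by $CD/T$ on $[-1,1]$. Thus $|B^k\psi^{(k)}(A)|\le D^{CD}/T$ when $|A|\le1$. It follows that the moments of $\nu_a$ and $\nu_{a'}$ of orders $0,\dots,D$ differ by at most $D^{CD}/T$.

On $[-2,2]$, consider the polynomial

$$s\mapsto P\{\mathrm{Bin}(D,(2+s)/4)\ge D(2+\sigma-\delta/2)/4\}.$$

Its coefficients have absolute sum at most $(3/2)^D$. By Hoeffding's inequality, it is at least $1/2$ for $s\ge\sigma$ and at most $e^{-\sqrt D/32}$ for $s\le\sigma-\delta$. Therefore

$$\nu_{a'}[\sigma-\delta,\infty)\ge\tfrac12\nu_a[\sigma,\infty)-Ce^{-\sqrt D/32}. \tag{8}$$

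The same holds with $S$ replaced by $-S$.

Call a pair $(\sigma_+,\sigma_-)$ of positive numbers *$m$-attained* if $\nu_a[\sigma_+,\infty)\ge m$ and $\nu_{a'}(-\infty,-\sigma_-]\ge m$ for some $a,a'$. When $m>0$, this forces $\sigma_\pm\le2$.

**Step 3: some pair with $\sigma_+\sigma_-\ge c_2\theta$ is $\delta$-attained.** By (5), $P(A\ge T/2)\le C/T$. Averaging over $a\in[1,2]$, we find an $a$ for which the measure $\mu(\cdot)=E A^2\chi_a(A)1\{S\in\cdot\}$ has mass at most $C$. Note that $d\nu_a=s^2d\mu$. Also, (6) with $k=1$ and $\psi'(y)=y\chi_a(y)$ gives $|\int s\,d\mu|\le T^{-3}$.

Let $\sigma_+=\sup\{\sigma\ge0:\nu_a[\sigma,\infty)\ge\delta\}$, with $\sup\emptyset=0$, and define $\sigma_-$ symmetrically. For $I=[-\sigma_-,\sigma_+]$ we have $\nu_a(I^c)\le2\delta$. The Cauchy–Schwarz inequality then gives $|\int_I s\,d\mu|\le C\sqrt\delta$.

On $I$ we have $s^2\le\sigma_+\sigma_-+(\sigma_+-\sigma_-)s$. Integrating and using (7), we obtain $c\theta\le C\sigma_+\sigma_-+C\sqrt\delta$. This proves the claim for some constant $c_2>0$.

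**Step 4: non-crossing forces larger slopes.** Suppose that $(\sigma_+,\sigma_-)$ is $m$-attained, where $e^{-D^{1/3}}\le m\le1$ and $\sigma_+\sigma_-\ge c_2\theta$. We claim that multiplying a suitable one of its entries by $1+(\sigma_++\sigma_-)/2$ gives an $m^2\delta^{10}$-attained pair.

Put $y_*=T/\delta$ and $\rho(\tau)=P(|A(\tau)-y_*|\le\delta T)$. Apply (8) with $a'=1/\delta$. Since $B^2\chi_{1/\delta}(A)\le CT/\delta^3$, for each sign we get

$$\int_0^1\rho(\tau)\,1\{\pm B(\tau)\ge(\sigma_\pm-2\delta)y_*\}\,d\tau\ge cm\delta^3/T.$$

By (5), $\rho$ vanishes outside $[1-3K/T,1)$. Hence both sets

$$E_\pm=\{\tau:\ \pm B(\tau)\ge(\sigma_\pm-2\delta)y_*,\ \rho(\tau)\ge m\delta^4\}$$

have Lebesgue measure at least $m\delta^4/T$.

By symmetry, assume $\sup E_+\le\sup E_-$. For almost every $\tau\in E_+$ there is $\tau'\in E_-$ with $\tau'>\tau$. By (4), with probability at least $m\delta^4$,

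$$T\le B(\tau)-2D^6\le A(\tau)\le A(\tau')-B(\tau)+B(\tau')\le(1-\sigma_+-\sigma_-+5\delta)y_*.$$

On this event,

$$\frac{B(\tau)}{A(\tau)}\ge\frac{\sigma_+-2\delta}{1-\sigma_+-\sigma_-+5\delta}\ge\sigma_+\Big(1+\frac{\sigma_++\sigma_-}2\Big)=:\sigma',$$

because $\sigma_+\sigma_-$ is much larger than $\delta$. Integration over $\tau\in E_+$ gives

$$P(T\le A\le y_*,\ B\ge T,\ S\ge\sigma')\ge m^2\delta^8/T.$$

For $y\in[T,y_*]$ we have $\int_1^{1/\delta}\chi_a(y)\,da\ge1/(2T)$. So some $a$ satisfies $\nu_a[\sigma',\infty)\ge m^2\delta^9/2$, and the claim follows.

**Step 5: iteration.** Start from Step 3 and apply Step 4 repeatedly. The successive masses satisfy $m_i\ge\delta^{11\cdot2^i}$. The products $\Pi_i=\sigma_+\sigma_-$ satisfy $\Pi_i\le4$ and $\Pi_{i+1}\ge\Pi_i(1+\sqrt{\Pi_i})$.

Since $(1+x)^{-1/2}\le1-x/5$ on $[0,2]$,

$$\Pi_{i+1}^{-1/2}\le\Pi_i^{-1/2}-1/5.$$

This is impossible for $N=\lceil5/\sqrt{c_2\theta}\rceil$ consecutive steps. But for large $C_1$ we have $\delta^{11\cdot2^N}\ge e^{-D^{1/3}}$, so all $N$ steps are available. The contradiction proves $\mathcal D(F_{j,u})>e^{-D^5}$. ∎

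### 5.2 Proof of Theorem 1

Kiefer [9] proved that the empirical distribution function of $m$ independent, identically distributed observations in $\mathbb R^2$ satisfies $P(\sqrt m\|\widehat F-F\|_\infty>r)\le Ce^{-r^2}$, with $C$ absolute.

Take $r^2=\log(pn^2)$ and apply this in each interval, conditionally on which exposures fall there. By (C3), the distribution function for an interval is within $Kd_n^{-l}$ of $F_{j,u}$ for every $u$ in it. The functional $\mathcal D$ is 3-Lipschitz in the supremum norm.

Apply also Hoeffding's inequality to $n^{-1}\sum_i\mathcal D(F_{j,U_i})$. With probability at least $1-C/n$, all regular covariates satisfy

$$|\widehat\omega_j-\omega_j|\le3Kd_n^{-l}+4r\sqrt{d_n/n}=o(\gamma_n).$$

A regular inactive covariate has $\omega_j=0$. If instead $\|\beta_j\|\ge C/\log\log n$ with $C$ large, Proposition 1 gives $\omega_j\ge\exp\{-(\log n)^{1/3}\}\ge2\gamma_n$. ∎

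### 5.3 A decomposition lemma

Two pieces of a distribution with opposite slopes must be separated if quantile functions are not to cross. The next lemma decomposes one law along every translate of a lattice, into pieces of almost the same shape. We shall use interlaced lattices for the two signs.

We use the Euler–Maclaurin bound

$$\Big\|h\sum_{t\in o+h\mathbb Z}f(t)-\int f\Big\|\le C_mh^m\int\|f^{(m)}\|, \tag{9}$$

valid for smooth real or $L^1$-valued $f$ with integrable derivatives. Let $G(z)=1/(1+e^{-\sinh z})$.

**Lemma 2.** *There are $h\in(0,1)$, weights $0<W(t)\le Ce^{-\cosh t}$, and distribution functions $H$ and $G_t$, $t\in\mathbb R$, such that:*

*(a) $G(z-h/8)\le G_t(z)\le G(z+h/8)$;*

*(b) $G_t(z)$ is nondecreasing in $t$;*

*(c) for every $o\in\mathbb R$, $\ \sum_{t\in o+h\mathbb Z}W(t)=1$ and $\sum_{t\in o+h\mathbb Z}W(t)G_t(y-t)=H(y)$.*

*Proof.* Let $\varphi$ be the density proportional to $e^{-\cosh t}$. Put $\Sigma(t)=h\sum_i\varphi(t+ih)$ and $W=h\varphi/\Sigma$. By (9), $\Sigma-1$ and $\Sigma'$ are $O(h^3)$.

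Fix a smooth, odd, nondecreasing function $\Theta$, equal to $x$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We choose $\Delta$ small, and then $h\le\Delta^3$ small. Define

$$F(x,y,J)=\varphi\Big(\frac y2+x\Big)\,G\Big(\frac y2-x+\frac h8\Theta\Big(\frac{x-J}\Delta\Big)\Big),\qquad H(y)=\int F(x,y,0)\,dx,$$

$$\mathcal F(o,y,J)=\frac h{\Sigma(y/2+o)}\sum_{x\in o+h\mathbb Z}F(x,y,J).$$

**Claim.** The equation $\mathcal F(o,y,J)=H(y)$ has a unique solution $J(o,y)$, which is smooth and has both partial derivatives bounded by $1/5$.

Given the claim, $J$ is $h$-periodic in its first argument. Set

$$G_t(z)=G\Big(z+\frac h8\Theta\Big(\frac{x-J(x,y)}\Delta\Big)\Big),\qquad x=\frac{t-z}2,\quad y=t+z.$$

Then $\partial_t(x-J)\ge1/5$ and $|\partial_z(x-J)|\le4/5$. The first inequality gives (b). The second shows that $G_t$ is a distribution function, since $h/\Delta$ is small. Properties (a) and (c) hold by construction, and (c) shows that $H$ is a distribution function.

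To prove the claim, note that changing the signs of $o,y,J$ replaces $\mathcal F$ and $H$ by $1-\mathcal F$ and $1-H$. We may therefore assume $y\le0$. Put $L(y,J)=\log\int F\,dx$ and $R=\log\mathcal F-L$. The equation becomes

$$L(y,J)-L(y,0)+R(o,y,J)=0.$$

Suppose that, at the given $y$, for all $o$ and all $|J|\le\Delta/8$,

$$-L_J\ge m,\qquad |L_{yJ}|\le M,\qquad |R|\le e_0,\qquad \|\nabla R\|_\infty\le e_1,$$

where

$$e_0/m<\Delta/8,\qquad e_1+Me_0/m\le m/6. \tag{10}$$

Then a solution exists with $|J|\le e_0/m$. It is unique, because $\mathcal F$ is nonincreasing in $J$ and has a negative derivative there. Implicit differentiation bounds its partial derivatives by $(e_1+Me_0/m)/(m-e_1)\le1/5$.

It remains to verify (10). Write $\lambda=e^{-y/2}$.

*Case 1: $\lambda\ge\Delta^{-3}$.* Here constants do not depend on $\Delta$, $h$ or $y$. The function $\ell=-\log G$ has

$$-\ell'=(1-G)\cosh z,\qquad \ell''=(1-G)(G\cosh^2z-\sinh z)\ge0,$$

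and both expressions equal $e^{-z}/2+O(1)$.

Let $\Phi=-\log F$. All its second derivatives in $(x,y,J)$ are bounded by $C\lambda e^{|x|}$. Moreover,

$$\Phi_{xx}\ge\cosh(y/2+x)-C\lambda h\Delta^{-2}1\{|x|\le1\},\qquad |\Phi_x(0,y,J)|\le C(1+\lambda h/\Delta)\le C\lambda\Delta^2.$$

So $\Phi$ is convex in $x$, $\Phi_{xx}\asymp\lambda$ on $[-1,1]$, and its minimizer satisfies $|x_*|\le C\Delta^2$.

Let $Z$ have density proportional to $F(\cdot,y,J)$. This density is at most $C\sqrt\lambda\exp[-c\lambda\min\{(x-x_*)^2,|x-x_*|\}]$. Hence

$$Ee^{|Z|}\le C,\qquad E(Z-x_*)^2e^{2|Z|}\le C/\lambda,\qquad P(|Z|\le\Delta/4)\ge1/2.$$

We have $\Phi_J\ge0$ everywhere, and $\Phi_J\ge c\lambda h/\Delta$ for $|x|\le\Delta/4$. Since

$$-L_J=E\Phi_J(Z),\qquad L_{yJ}=-E\Phi_{yJ}(Z)+\mathrm{Cov}(\Phi_y(Z),\Phi_J(Z)),$$

we may take $m=c\lambda h/\Delta$ and $M=C\lambda$.

Let $Z_o$ have masses proportional to $F$ on $o+h\mathbb Z$. It can be coupled with $Z$ so that $|Z_o-Z|\le h$. To see this, let $I_r$, for $0\le r\le h$, have masses proportional to $F(o+r+ih,y,J)$ at $i\in\mathbb Z$. By log-concavity, $I_r$ decreases with $r$ in likelihood ratio order. Also, $I_h$ has the law of $I_0-1$. The quantile coupling thus gives $I_0-1\le I_r\le I_0$. Finally, $Z$ is a mixture of the variables $o+r+hI_r$, each within $h$ of $Z_o=o+hI_0$.

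The gradient of $R^0=R+\log\Sigma(y/2+o)$ in $(o,y,J)$ equals $E\nabla\Phi(Z)-E\nabla\Phi(Z_o)$, where we use $E\Phi_x(Z)=0$. By the coupling, it is $O(\lambda h)$. The average of $e^{R^0}$ over a period in $o$ is 1, so $R^0$ vanishes somewhere in each period and is $O(\lambda h^2)$.

We may therefore take $e_1=C\lambda h$ and $e_0=C\lambda h^2$. Then (10) holds once $\Delta$ is small.

*Case 2: $1\le\lambda\le\Delta^{-3}$.* Now $\Delta$ is fixed, and constants may depend on it. Each derivative of $F$ is $O(e^{-|x|})$ uniformly in $h$. Also $c\le\int F\le1$ and $-\partial_J\int F\ge ch$. So we may take $m=ch$, $M=C$ and, by (9), $e_0=e_1=Ch^3$. Then (10) holds once $h$ is small. ∎

### 5.4 Proof of Theorem 2

Put $w=1/(2\log\log n)$ and $s=c_1w$, where $c_1$ is a small absolute constant.

**Step 1: an invariant pair.** Take the following independent variables:

- $\zeta$, standard Cauchy;
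- $\iota$ and $\iota'$, fair signs;
- $N$, with the distribution function $H$ of Lemma 2;
- $\Gamma$, with a fixed $C^\infty$ density supported in $[1,2]$;
- $\Lambda$, centred logistic with a large constant scale $L_0$.

Define

$$\Xi=e^{wN}+s\Gamma,\qquad A=\zeta\Xi+\iota'+\Lambda,\qquad B=\iota s\sqrt{1+\zeta^2}.$$

Since $\Xi>s$, Lemma 1 applied conditionally on $\Xi$ shows that the law of $A+xB$ is the same for all $|x|\le1$.

Call a modification *negligible* if it changes these laws by $O(n^{-3})$ in total variation, uniformly in $x$. We shall turn the pair into a model (1) by a bounded number of negligible modifications.

**Step 2: finitely many slopes.** The variable $\operatorname{arsinh}\zeta$ has density $1/(\pi\cosh t)$. Let $f_t$ be the density of $A+xB$ given $\zeta=\sinh t$. Then

$$\|\partial_t^mf_t\|_1\le C_ms^{-m}.$$

Indeed, condition on everything except $\Gamma$ when $|t|\ge1$, and on everything except $\Lambda$ when $|t|\le1$. In each case we get a smooth location-scale family, whose $m$th derivative has $L^1$ norm at most $C_m\{(1+e^{wN})/s\}^m$. By Lemma 2, $N$ has all exponential moments.

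Replace the law of $\operatorname{arsinh}\zeta$ by masses proportional to $1/\cosh t$ on $n^{-\eta/2}\mathbb Z\cap[-3\log n,3\log n]$. By (9) with $m$ large, this is negligible. We still have $P(|\zeta|\ge z)\le C/z$.

A *piece* is a pair consisting of a law and a slope. Write $(\mu,b)\preceq(\mu',b')$ if every quantile of $\mu'$ exceeds the corresponding quantile of $\mu$ by at least $|b-b'|$. This relation is transitive. We now decompose the law of $(A,B)$ into an ordered list of pieces.

**Step 3: the tails.** Condition on $\iota$ and on $\zeta=z\ge100$, and put $t_z=w^{-1}\log z$. Let $r$ range over $h\mathbb Z$ if $\iota=1$, and over $h/2+h\mathbb Z$ if $\iota=-1$.

By Lemma 2(c), the law of $A$ is the mixture, with weights $W(r-t_z)$, of the laws of

$$A_{r,z}=\exp\{wr+wG_{r-t_z}^{-1}(V')\}+s\Gamma z+\iota'+\Lambda, \tag{11}$$

where $V'$ is an independent uniform variable. The slope of this piece is $b_{r,z}=\iota s\sqrt{1+z^2}$.

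Delete the pieces with $|r-t_z|>1/w$, and condition on $|G^{-1}(V')|\le1/w$. The cost is $O(\exp(-e^{1/w}/3))$, which is negligible because $e^{1/w}=(\log n)^2$. Now $|wr-\log z|\le1$, and the first term of (11) lies in $[e^{-3}z,e^3z]$.

These pieces are ordered lexicographically in $(r,z)$:

- If $r$ is fixed and $z$ increases to $z'$, the first term does not decrease, by Lemma 2(b). The second increases by at least $s(z'-z)$, which bounds the change of slope.
- If $r'\ge r+h/2$, the first term increases by at least $cwe^{wr'}$, by Lemma 2(a). The decrease of the second term plus the absolute change of slope is at most $Cse^{wr'}$. This is smaller when $c_1$ is small.

Furthermore, $A_{r,z}\ge1+\Lambda+|b_{r,z}|$ for large $n$. So all these pieces follow the piece $(\mathrm{Law}(1+\Lambda),0)$.

For $\zeta\le-100$, use the laws of $-A_{r,z}$ with the same slopes, in the reverse order. They all precede $(\mathrm{Law}(-1+\Lambda),0)$.

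**Step 4: the centre.** For $|\zeta|<100$, condition on $|N|\le3/w$. This is negligible by Lemma 2, and it gives $\Xi\le22$.

For $0\le z\le100$, let $H_z$ be the distribution function of $\pm z\Xi+\Lambda$, with a fair sign. The density $f$ of $\Lambda$ satisfies $|f'|\le f/L_0$. For large $L_0$, its values at distance at most $2201$ therefore differ by a factor of at most 2. Since

$$\partial_zH_z(y)=\tfrac12E\,\Xi\{f(y+z\Xi)-f(y-z\Xi)\},$$

we have $|\partial H_z(y)/\partial(z^2)|\le Cf(y)/L_0$.

Put $\bar b=s\sqrt{1+100^2}$. Let $b(v)$ be piecewise linear, with values $0,\bar b,-\bar b,\bar b,0$ at $v=0,\frac14,\frac12,\frac34,1$. Define

$$z(v)^2=\{b(v)^2/s^2-1\}_+,\qquad M_v(y)=(1-v)H_{z(v)}(y+1)+vH_{z(v)}(y-1).$$

The function $z(v)^2$ is Lipschitz with an absolute constant. For large $L_0$ and almost every $v$,

$$-\partial_vM_v\ge f-Cf/L_0\ge f/2,\qquad \partial_yM_v\le2f.$$

So every quantile of $M_v$ increases at speed at least $1/4$, which exceeds $|b'(v)|$ for large $n$. The pieces $(M_v,b(v))$ thus form an ordered path from $(\mathrm{Law}(-1+\Lambda),0)$ to $(\mathrm{Law}(1+\Lambda),0)$.

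For each central slope $b$, choose $v\in[\frac14,\frac12]$ with $b(v)=b$. Then $b(1-v)=b$ too, and $(M_v+M_{1-v})/2$ is the distribution function of $A$ given $B=b$. Give each of these two pieces the weight $P(B=b)/2$.

**Step 5: the quantile model.** We now have one ordered list of pieces $(\mu_i,b_i)$. Renormalize their weights to sum to one. Their number is $O(n^{\eta/2}\log n\log\log n)$, which is below $n^\eta-1$ for large $n$.

Divide $(0,1)$ into consecutive intervals $I_i$ with these weights as lengths. Let $V''$ be uniform on $[n^{-3},1-n^{-3}]$, a last negligible truncation, and let $A_i$ be the $V''$-quantile of $\mu_i$. Take $X_{i+1}=A_i$. Let $U$ be uniform on $[0,1]$, and let $X_1$ and the remaining covariates be uniform on $[-1,1]$, independent of one another and of $V''$. Set

$$q(\tau,X,U)=b_iX_1+X_{i+1}\qquad(\tau\in I_i).$$

Because $A_{i+1}-A_i\ge|b_{i+1}-b_i|$, this is nondecreasing in $\tau$. It is therefore a model (1), with $|\beta_1(\tau,u)|\ge s$ and at most $n^\eta$ active covariates. The covariate $X_1$ and the inactive covariates are regular.

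It remains to check (C1). Let $z_i$ be the value of $|\zeta|$ for piece $i$, and let $\Lambda^*$ be the $V''$-quantile of $\Lambda$. By construction, $\mu_i$ lies stochastically between the laws of $\Lambda-C(1+z_i)$ and $\Lambda+C(1+z_i)$. Hence $|q-\Lambda^*|\le C(1+z_i)$ on $I_i$.

Every piece after a right-tail piece $i$ has $z\ge e^{-2}z_i$. So $1-\tau\le C/z_i$ on $I_i$, and the left tail is symmetric. Therefore

$$|q(\tau,X,U)-\Lambda^*|\le C/\min(\tau,1-\tau),$$

which gives (C1) with an absolute constant.

**Step 6: marginal rules fail.** The law of $(X_1,Y)$ is within $O(n^{-3})$ in total variation of the product of its marginals. In particular, $\omega_1\le1/n$ for large $n$.

Consider the sample of $Y$, $U$, $X_1$ and the inactive covariates. Its law is within $1/n$ of one under which these covariates are exchangeable given the responses and exposures. There are at least $p/2$ of them.

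If $1\in\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le d$, then at most $d$ of these covariates have a marginal statistic as large as that of $X_1$. At most $d$ indices can have this property simultaneously. Under exchangeability, its probability is thus at most $2d/p$. This proves (3). ∎
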